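# APPROXIMATE CLARKE STATIONARITY IN NONSMOOTH DC PROGRAMMING WITHOUT THE POLYTOPE ASSUMPTION: UPPER AND LOWER COMPLEXITY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double bundle method of Joki, Bagirov, Karmitsa, Mäkelä, and Taheri finds an approximate Clarke stationary point of a difference of convex (DC) function on $\mathbb R^n$, provided that the initial level set is compact and the subdifferentials of the DC components are polytopes. We present a deterministic escape procedure that uses only exact values of the two components. The resulting method terminates finitely for every DC function that is bounded below. Let $\varepsilon$ be the proximity measure, $\delta$ the stopping tolerance, $\Delta$ the initial gap, and $L$ and $\Lambda$ Lipschitz constants of the objective and of its components near the level set. Up to logarithmic factors, the method needs
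$$\Big(1+\frac{\Delta}{\varepsilon\delta}\Big)\,n\,\min\Big\{\frac{L^2}{\delta^2},\,n\Big\}$$
evaluations, and $\Lambda$ enters only through a logarithm. We also prove a lower bound for all deterministic methods, even those that receive an arbitrary subgradient of each component. The bounds agree up to logarithmic factors when $\min\{L^2/\delta^2,n\}$ is large, $\Delta/(\varepsilon\delta)$ lies between a constant and a fixed power of this minimum, and $\Lambda/\delta$ is at least a fixed power of $n\Delta/(\varepsilon\delta)$.

**Key words.** nonsmooth optimization, DC functions, bundle methods, Clarke stationarity, Goldstein subdifferential, oracle complexity

**AMS subject classifications.** 90C26, 49J52, 65K05, 90C60

## 1. Introduction.

A DC function $f=f_1-f_2$ is usually given to a solver through two routines, each returning the value and one subgradient of a convex component. This information is well suited to finding critical points, at which $\partial f_1$ and $\partial f_2$ intersect. Clarke stationarity is harder to certify, because the difference of the two returned vectors need not be close to any subgradient of $f$.

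Joki et al. [10] addressed this difficulty with the double bundle method (DBDC). Its escape procedure either decreases $f$ or finds a vector of norm at most $\delta$ in the Goldstein $\varepsilon$-subdifferential. Their main result [10, Theorem 5.9] is finite termination, assuming that the initial level set is compact and that all subdifferentials of $f_1$ and $f_2$ are polytopes. The latter assumption excludes Euclidean norms and maximum eigenvalue functions. The procedure also needs the vertices exposed by a perturbed direction, and the admissible size of the perturbation depends on the polytopes. No bound on the total number of evaluations is given.

The complexity of this stationarity condition has since been studied extensively. Write $K=\Delta/(\varepsilon\delta)$. Randomized methods for Lipschitz functions need $O(KL^2/\delta^2)$ first-order calls, up to logarithms [5, 20]. Kornowski [14] proved a matching lower bound for zero-respecting methods in high dimension when $K=O(L^2/\delta^2)$. Deterministic methods cannot be dimension-free on Lipschitz functions [11], and in fact they need exponentially many calls in $n$ [6, 15].

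For DC functions, the closest result is that of Kong and Lewis [13]. Their deterministic method needs $O(KL^2\Lambda/\delta^3)$ calls in any dimension. However, each call must return a subgradient of $f$ itself that reproduces a prescribed directional derivative, which the component routines do not supply. In another direction, random steps give directional stationarity of accumulation points almost surely [8].

In this paper, we work with the component routines alone and prove two results.

- **Upper bound (Theorem 5.1).** A deterministic method using only values of $f_1$ and $f_2$ terminates at an approximate Clarke stationary point whenever $f$ is bounded below. When the Lipschitz constants $L,\Lambda\ge\delta$ exist, it needs
$$O\Big((1+K)\,n\,\min\Big\{\frac{L^2}{\delta^2},\,n\ln\frac{2L}{\delta}\Big\}\ln\frac{2n\Lambda}{\delta}\Big)\tag{1}$$
calls. It does not need to know $\Delta$, $L$, or $\Lambda$.
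- **Lower bound (Theorem 6.3 and Corollary 6.4).** In the parameter range stated in the abstract, every deterministic method needs $\Omega(Kn\min\{L^2/\delta^2,n/\ln n\})$ calls. This holds even with arbitrary subgradients of the components, and even under both assumptions of [10].

In that range, therefore, arbitrary subgradients of the components save a deterministic method at most logarithmic factors. We are not aware of an earlier deterministic polynomial bound for general DC functions with either kind of information.

Several ingredients have predecessors. Fixing one coordinate of a subgradient at a time, on decreasing scales, underlies discrete gradients [1], lexicographic derivatives [18], and the directions in [10]. Here the scales and the base point are found adaptively. Lee, Sidford, and Vempala [16] approximate convex subgradients by randomized finite differences, and bisection line searches for Goldstein subgradients appear in [5, 11, 13]. Our direction rules are the minimum-norm rule of [10, 20] and a cutting plane rule in the spirit of [5].

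The lower bound uses a resisting oracle [17] and a chain function [3]. A chain with inner and outer levels was used in [14], and interpolation along nearly orthogonal directions was used in [6, 15]. Lower bounds with an extra factor of the dimension are known for convex problems with value oracles [12, 19]. Here that factor persists although subgradients are available.

Section 2 fixes the setting, and section 3 illustrates the difficulties. The escape procedure is developed in section 4 and the complete method in section 5. Section 6 contains the lower bound, and section 7 concludes the paper.

## 2. Preliminaries.

We minimize $f=f_1-f_2$ over $\mathbb R^n$ from a starting point $x_0$, where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex. Such functions are Lipschitz on bounded sets. The norm is Euclidean, and $B_r(x)$ and $\bar B_r(x)$ are the open and closed balls. The Clarke subdifferential satisfies [4]
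$$\emptyset\ne\partial f(x)\subseteq\partial f_1(x)-\partial f_2(x).\tag{2}$$
The Goldstein $\varepsilon$-subdifferential [7] is
$$\partial^G_\varepsilon f(x)=\operatorname{cl}\operatorname{conv}\bigcup_{y\in B_\varepsilon(x)}\partial f(y).$$
Throughout, $\varepsilon,\delta>0$ are fixed. As in [10], a point $x$ is *approximate Clarke stationary* if some $\xi^*\in\partial_\varepsilon^Gf(x)$ satisfies $\|\xi^*\|\le\delta$.

The convergence theorem of [10] requires the following two conditions.

**Assumption A1.** The sets $\partial f_1(x)$ and $\partial f_2(x)$ are polytopes for every $x$.

**Assumption A2.** The level set $\mathcal F_0=\{x\mid f(x)\le f(x_0)\}$ is compact.

For $L,\Lambda\ge\delta$, let $\mathcal P(\Delta,L,\Lambda)$ be the class of pairs $(f_1,f_2)$ such that $f(x_0)-\inf f\le\Delta$ and, on each ball $B_\varepsilon(x)$ with $x\in\mathcal F_0$, the function $f$ is $L$-Lipschitz and both components are $\Lambda$-Lipschitz. Every pair satisfying A2 belongs to such a class.

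A call to the *value oracle* at $x$ returns $f_1(x)$ and $f_2(x)$. A *subgradient oracle* also returns $\xi_1(x)\in\partial f_1(x)$ and $\xi_2(x)\in\partial f_2(x)$, for selections that the method does not control. A *deterministic method* chooses its next query, or its output, as a function of the previous answers. We assume exact arithmetic and count only oracle calls.

We need two facts from convex geometry.

**THEOREM 2.1** (see [9] and [2, Lemma 2.2]).

(i) *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

(ii) *If $w$ is uniformly distributed on the unit sphere of $\mathbb R^k$, $z\in\mathbb R^k$, and $0<\beta<1$, then $|w^Tz|>\beta\|z\|$ has probability at most $2e^{-k\beta^2/2}$.*

## 3. Drawbacks of arbitrary subgradients and finite differences.

The following examples show why neither kind of information can be used directly.

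*Example 3.1.* For a unit vector $w$, let $f_1(x)=\max\{w^Tx,0\}$ and $f_2(x)=\max\{-w^Tx,0\}$. Then $f(x)=w^Tx$. On the hyperplane $w^Tx=0$, a subgradient oracle may return only zeros. A deterministic method that receives zeros makes a fixed sequence of queries, and $w$ can be chosen orthogonal to the first $n-1$ of them. These calls do not distinguish $f$ from the zero function.

*Example 3.2.* Let $f_1(x)=\max_j x_j$ and $f_2=0$. For every step length, forward differences at the origin give the vector $(1,\dots,1)$. All subgradients of $f$ lie in the unit simplex, whose distance from this vector is $(n-1)/\sqrt n$.

In section 4 we avoid the second effect by moving the base point. In section 6 we make the first effect occur many times in succession.

## 4. Approximate Clarke stationarity from values of the components.

In this section, we set
$$\tau=\frac{\varepsilon}{3},\qquad \eta=\frac{\delta}{24\sqrt n},\qquad \ell=\Big\lceil\log_2\frac{96\Lambda^2}{\delta\eta}\Big\rceil .$$
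The number $\ell=O(\ln(2n\Lambda/\delta))$ is used only in the analysis.

### 4.1. Calculation of approximate subgradients.

Fix a point $y$ and a unit vector $d$. For an interval $I=[a,b]$ with $a<b$, define the slopes
$$s_i(I)=\frac{f_i(y+bd)-f_i(y+ad)}{b-a}\quad(i=1,2),\qquad s(I)=s_1(I)-s_2(I).$$
By convexity, $s_i$ is nondecreasing in both endpoints. Let $I^\pm=I\pm(b-a)$ be the two neighbours of $I$, and put
$$V(I)=\sum_{i=1}^2\big(s_i(I^+)-s_i(I^-)\big)\ge0.$$
The next algorithm looks for an interval with small $V(I)$. The weight $\omega$ allows it to preserve a lower bound on $s(I)$ at the same time.

> **Algorithm 1. Interval search.**
>
> *Data:* A point $y$, a unit vector $d$, a length $\lambda>0$, and a weight, which is either $\omega(I)=1$ or $\omega(I)=s(I)+\delta/4$.
>
> **Step 0.** *Initialization.* Set $I=[0,\lambda]$.
>
> **Step 1.** *Test.* If $I=[a,b]$ satisfies $V(I)\le\eta$, then EXIT with $z=y+\frac{a+b}2d$, $h=\frac{b-a}2$, and $g=s(I)$.
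>
> **Step 2.** *Splitting.* Divide $I$ into four equal intervals. Among those of positive weight, select one minimizing $V/\omega$. Replace $I$ by it and go to Step 1.

**LEMMA 4.1.** *Let $f_1$ and $f_2$ be $\Lambda$-Lipschitz on the segment $y+[-\lambda,2\lambda]d$, where $\Lambda\ge\delta$. For the second weight, assume $s([0,\lambda])>-\delta/8$. Then Algorithm 1 is well defined and uses at most $4+5\ell$ calls, all on this segment. Its final interval has positive weight.*

*Proof.* The initial weight is positive. Suppose that $\omega(I)>0$. Let $I_1,\dots,I_4$ be the quarters of $I$ from left to right, and put $I_0=I_1^-$ and $I_5=I_4^+$. Telescoping and monotonicity of the slopes give
$$\sum_{j=1}^4V(I_j)=\sum_{i=1}^2\big(s_i(I_5)+s_i(I_4)-s_i(I_1)-s_i(I_0)\big)\le2V(I).$$
Both weights satisfy $\sum_{j=1}^4\omega(I_j)=4\omega(I)$. Hence the quarters of positive weight have total weight at least $4\omega(I)$, while their values of $V$ sum to at most $2V(I)$. Step 2 is therefore well defined and at least halves $V/\omega$.

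Initially $V\le4\Lambda$. The second weight is initially greater than $\delta/8$ and never exceeds $3\Lambda$. Thus, for either weight, after $k$ splittings we have
$$V(I)\le2^{-k}\cdot4\Lambda\cdot\frac{24\Lambda}{\delta},$$
which is at most $\eta$ for $k=\ell$. The first test needs four points and each splitting needs five more. ∎

The output determines one coordinate of every subgradient near $z$, up to a small error.

**LEMMA 4.2.** *Let $(z,h,g)$ be the output of Algorithm 1. Suppose that all subgradients of $f_1$ and $f_2$ at points of $\bar B_r(z)$ have norm at most $\hat\Lambda$, where $2\hat\Lambda r\le\eta h$. Then*
$$|\zeta^Td-g|\le3\eta\qquad\text{for all }z'\in\bar B_r(z)\text{ and }\zeta\in\partial f(z').$$

*Proof.* By (2), $\zeta=\zeta_1-\zeta_2$ with $\zeta_i\in\partial f_i(z')$. The subgradient inequality gives
$$f_i(z\pm hd)\ge f_i(z')+\zeta_i^T(z-z')\pm h\zeta_i^Td\ge f_i(z)-\eta h\pm h\zeta_i^Td .$$
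Let $I$ be the final interval. By monotonicity of the slopes,
$$s_i(I^-)-\eta\le\zeta_i^Td\le s_i(I^+)+\eta .$$
Since also $s_i(I^-)\le s_i(I)\le s_i(I^+)$, we obtain
$$|\zeta_i^Td-s_i(I)|\le s_i(I^+)-s_i(I^-)+\eta.$$
Adding these two estimates gives $|\zeta^Td-g|\le V(I)+2\eta\le3\eta$. ∎

Because this conclusion holds on a ball, we can search for the next coordinate inside the ball without losing the previous one.

> **Algorithm 2. Approximate subgradient.**
>
> *Data:* A point $x$ and a unit vector $d$ with $f(x+\tau d)>f(x)-\tau\delta/8$.
>
> **Step 1.** *First coordinate.* Choose an orthonormal basis $e_1=d,e_2,\dots,e_n$. Run Algorithm 1 with $(x,e_1,\tau)$ and $\omega=s+\delta/4$, obtaining $(z_1,h_1,g_1)$.
>
> **Step 2.** *Local bound.* Let $H$ be the largest of the numbers $f_i(z_1\pm\tau e_j)-f_i(z_1)$ over $i$, $j$, and both signs. Set
> $$\hat\Lambda=\delta+\frac{4\sqrt nH}{\tau},\qquad r_1=\min\Big\{\frac{\tau}{2\sqrt n},\frac{\eta h_1}{2\hat\Lambda}\Big\}.$$
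>
> **Step 3.** *Other coordinates.* For $j=2,\dots,n$, run Algorithm 1 with $(z_{j-1},e_j,r_{j-1}/2)$ and $\omega=1$, obtaining $(z_j,h_j,g_j)$. Set $r_j=\min\{r_{j-1}/2,\ \eta h_j/(2\hat\Lambda)\}$.
>
> **Step 4.** *Output.* EXIT with $\xi=\sum_jg_je_j$.

**THEOREM 4.3.** *Let $f_1$ and $f_2$ be $\Lambda$-Lipschitz on $B_\varepsilon(x)$, where $\Lambda\ge\delta$. Algorithm 2 uses at most $n(7+5\ell)$ calls to the value oracle, and*
$$\xi^Td>-\delta/4,\qquad \|\xi-\zeta\|\le\delta/8\quad\text{for some }\zeta\in\partial^G_\varepsilon f(x).\tag{3}$$

*Proof.* Convexity gives $H\ge0$, so all radii are positive. Since $\|z_j-z_{j-1}\|\le r_{j-1}/2$ and $r_j\le r_{j-1}/2$, the balls $\bar B_{r_j}(z_j)$ are nested. In particular, they all contain $z_n$. The $j$th search, for $j\ge2$, takes place in $\bar B_{r_{j-1}}(z_{j-1})$. Thus $z_n$, all search segments, and all queries lie in $\bar B_{2\tau}(x)\subset B_\varepsilon(x)$.

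By Lemma 4.1, the number of calls is at most $n(4+5\ell)+2n+1$. Positivity of the final weight in Step 1 gives $\xi^Td=g_1>-\delta/4$.

The convex hull of the points $z_1\pm\tau e_j$ contains $\bar B_{\tau/\sqrt n}(z_1)$, so $f_i-f_i(z_1)\le H$ on this ball. The inequality $f_i(z_1+u)+f_i(z_1-u)\ge2f_i(z_1)$ shows that also $f_i-f_i(z_1)\ge-H$ there. Let $\zeta_i$ be a subgradient of $f_i$ at a point of $\bar B_{r_1}(z_1)$. A step of length $\tau/(2\sqrt n)$ in its direction stays in the larger ball, whence
$$\|\zeta_i\|\,\frac{\tau}{2\sqrt n}\le2H.$$
Therefore $\|\zeta_i\|\le\hat\Lambda$, and Lemma 4.2 applies to each of the $n$ searches. Any $\zeta\in\partial f(z_n)$ satisfies $|\zeta^Te_j-g_j|\le3\eta$ for all $j$. Hence $\|\xi-\zeta\|\le3\eta\sqrt n=\delta/8$. ∎

### 4.2. Algorithm.

The escape procedure alternates between two rules for the next trial direction.

> **Algorithm 3. Escape procedure.**
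>
> *Data:* A point $x$.
>
> **Step 0.** *Initialization.* Choose a unit vector $d_1$ and set $k=1$.
>
> **Step 1.** *Descent test.* If $f(x+\tau d_k)\le f(x)-\tau\delta/8$, then EXIT with $x^+=x+\tau d_k$.
>
> **Step 2.** *Stationarity test.* Compute $\xi_k$ by Algorithm 2 with $(x,d_k)$. Let $\bar u_k$ be the element of least norm in $\operatorname{conv}\{\xi_1,\dots,\xi_k\}$. If $\|\bar u_k\|\le3\delta/4$, then EXIT with $x^+=x$.
>
> **Step 3.** *New direction.* If $k$ is odd, set $d_{k+1}=-\bar u_k/\|\bar u_k\|$. If $k$ is even, set $d_{k+1}=c_k/\|c_k\|$, where $c_k$ is the centroid of
> $$W_k=\{d\mid\|d\|\le1,\ \xi_j^Td\le-\delta/4\text{ for }j=1,\dots,k\}.$$
> Increase $k$ by one and go to Step 1.

**THEOREM 4.4.** *On $B_\varepsilon(x)$, let $f$ be $L$-Lipschitz and let $f_1,f_2$ be $\Lambda$-Lipschitz, where $L,\Lambda\ge\delta$. Put*
$$P=\min\{114L^2/\delta^2,\ 3n\ln(16L/\delta)\}.$$
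*Algorithm 3 is well defined and ends after at most $2P+3$ iterations, using $O(n\ell P)$ calls. Either $f(x^+)\le f(x)-\varepsilon\delta/24$, or $x^+=x$ is approximate Clarke stationary.*

*Proof.* An exit in Step 1 gives the stated decrease. By (3) and convexity of $\partial_\varepsilon^Gf(x)$, the vector $\bar u_k$ is within $\delta/8$ of this set. An exit in Step 2 therefore gives approximate Clarke stationarity. Note also that $\|\xi_j\|\le2L$ for all $j$.

Suppose that iteration $k$ reaches Step 3. Minimality of $\bar u_k$ gives $\xi_j^T\bar u_k\ge\|\bar u_k\|^2$ for $j\le k$. Thus $\bar d=-\bar u_k/(2\|\bar u_k\|)$ satisfies $\xi_j^T\bar d<-3\delta/8$, and
$$\bar B_{\delta/(16L)}(\bar d)\subseteq W_k.\tag{4}$$
Hence $W_k$ is a convex body. It does not contain the origin, so $c_k\ne0$ and Step 3 is well defined.

Suppose that iteration $k+1$ also reaches Step 3. If $k$ is odd, then (3) gives $\xi_{k+1}^T\bar u_k<\delta\|\bar u_k\|/4\le\|\bar u_k\|^2/2$. For $t\in[0,1]$ it follows that
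$$\|\bar u_{k+1}\|^2\le\|\bar u_k+t(\xi_{k+1}-\bar u_k)\|^2\le(1-t)\|\bar u_k\|^2+16L^2t^2 .$$
Taking $t=\|\bar u_k\|^2/(32L^2)$ and then reciprocals, we obtain
$$\|\bar u_{k+1}\|^{-2}\ge\|\bar u_k\|^{-2}+\frac1{64L^2}.\tag{5}$$
If $k$ is even, then (3) and $\|c_k\|\le1$ give $\xi_{k+1}^Tc_k>-\delta/4$. The new constraint cuts off the centroid, so Theorem 2.1(i) yields
$$\operatorname{vol}W_{k+1}\le(1-1/e)\operatorname{vol}W_k.\tag{6}$$

Both $\|\bar u_k\|$ and $\operatorname{vol}W_k$ are nonincreasing in $k$. If iteration $2\nu+1$ reaches Step 3, each of (5) and (6) has been applied $\nu$ times. From (5) we get $\nu\le64L^2\cdot16/(9\delta^2)$. From (4) and (6) we get $(1-1/e)^\nu\ge(\delta/(16L))^n$. Consequently $\nu\le P$. The number of calls follows from Theorem 4.3. ∎

*Remark 4.5.* Centroids need no oracle calls, but they are expensive to compute. If the first rule is used in every iteration, the same proof gives $O(L^2/\delta^2)$ iterations, and the only subproblem is the quadratic program already used in [10].

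## 5. Double bundle method with the new escape procedure.

### 5.1. Algorithm.

We combine Algorithm 3 with a bundle phase of limited length. The analysis uses only that this phase does not increase $f$.

> **Algorithm 4. Modified double bundle method.**
>
> *Data:* A starting point $x_0$ and an integer budget $N_b\ge0$. Set $k=0$.
>
> **Step 1.** *Bundle phase.* Run the DBDC [10] from $x_k$ until it would call its escape procedure or exceed $N_b$ oracle calls. Let $\hat x_k$ be its current iteration point, so that $f(\hat x_k)\le f(x_k)$.
>
> **Step 2.** *Escape.* Run Algorithm 3 at $\hat x_k$. If $x^+=\hat x_k$, then STOP with $x^*=\hat x_k$. Otherwise set $x_{k+1}=x^+$, increase $k$ by one, and go to Step 1.

With $N_b=0$, the method uses only the value oracle.

### 5.2. Convergence.

We can now prove the first main result.

**THEOREM 5.1.** *Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex, let $f(x_0)-\inf f\le\Delta<\infty$, and put $K=\Delta/(\varepsilon\delta)$.*

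(i) *Algorithm 4 stops at an approximate Clarke stationary point after finitely many oracle calls and at most $1+24K$ executions of Step 2.*

(ii) *If $(f_1,f_2)\in\mathcal P(\Delta,L,\Lambda)$ and $N_b\le n$, the total number of calls is bounded by (1), with an absolute constant.*

*Proof.* The functions $f$, $f_1$, and $f_2$ are Lipschitz on each ball $B_\varepsilon(\hat x_k)$. By Theorem 4.4, each execution of Step 2 is finite, and it either certifies approximate Clarke stationarity or decreases $f$ by at least $\varepsilon\delta/24$. The second outcome can occur at most $24K$ times. This proves (i).

Every $\hat x_k$ belongs to $\mathcal F_0$. Under the assumptions of (ii), each round therefore costs $N_b+O(n\ell P)$ calls. Multiplying by $1+24K$ gives (1). ∎

The polytope assumption can also be removed from the original method, without a budget.

**COROLLARY 5.2.** *Under Assumption A2, the DBDC of [10], with its escape procedure replaced by Algorithm 3, terminates finitely at an approximate Clarke stationary point.*

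*Proof.* Under A2 alone, a main iteration of the DBDC makes only finitely many unsuccessful descent tests [10, Theorem 5.8]. A successful test decreases $f$ by at least a fixed positive amount [10, (30), (33), (34)]. Every other main iteration ends with the escape procedure, to which Theorem 4.4 applies. Since A2 implies that $f$ is bounded below, the method must stop. ∎

## 6. A lower bound for deterministic methods.

Let $K=\Delta/(\varepsilon\delta)$ and
$$M=\Big\lfloor\min\Big\{\Big(\frac{L}{36\delta}\Big)^2,\ \frac{n}{2^{15}\ln(nK)}\Big\}\Big\rfloor .$$
In the construction, we assume that
$$K\ge240,\qquad M\ge\ln^4K,\tag{7}$$
and we set $\rho=1/(8M)$ and $\beta=1/(32\sqrt M)$. We write $[t]_a^b=\min\{b,\max\{a,t\}\}$ and denote partial derivatives by $\partial_i$.

We use the following smoothing twice. If $g:\mathbb R^k\to\mathbb R$ is $A$-Lipschitz, let $g_r(x)$ be its mean over the cube $x+[-r,r]^k$. Then $|g_r-g|\le Ar\sqrt k$, and $\nabla g_r$ is the mean of $\nabla g$ over the cube. Each $\partial_ig_r$ is a mean of difference quotients of $g$ with step $2r$. Hence $\nabla g_r$ is Lipschitz with constant $A\sqrt k/r$.

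### 6.1. A chain function.

We arrange the variables in consecutive *blocks* of length $M+1$. The first $M$ indices of a block are called *inner* and the last is called *outer*.

**LEMMA 6.1.** *Let $D\ge0$, let $m_1,\dots,m_D$ be positive integers, and put $T=(M+1)\prod_lm_l$ and $E=10\prod_l(11m_l)$. There is a Lipschitz function $Q:\mathbb R^T\to[-E,E]$ with the following properties.*

(i) *If $1\le t\le T$ and $|v_i|\le2\rho$ for all $i\ge t$, then $Q(v)=Q(v_1,\dots,v_t,0,\dots,0)$.*

(ii) *Almost everywhere, all partial derivatives are nonnegative, and*
$$\sum_{i\text{ inner}}\partial_iQ\le1,\qquad\sum_{i\text{ outer}}\partial_iQ\le1+2\sum_lm_l .$$

(iii) *Let $|v_T^*|\le5$ and $\Omega=\{v\mid|v_i-v_i^*|<3\text{ for all outer }i\}$. There is a set $J$ such that $\sum_{i\in J}\partial_iQ\ge1/2$ almost everywhere on $\Omega$, and one of the following holds:*

&emsp;(a) *$J$ consists of one outer index;*

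&emsp;(b) *$J$ is a block, and $\partial_iQ=0$ almost everywhere on $\Omega$ for all inner $i\notin J$.*

*Proof.* We use induction on $D$. For $D=0$, define
$$p_1=v_1,\qquad p_j=[p_{j-1}]_{v_j-4\rho(j-1)}^{v_j+4\rho(j-1)}\quad(2\le j\le M+1),\qquad Q=[p_{M+1}]_{-10}^{10}.$$
Then $|p_j-v_j|\le4\rho(j-1)\le1/2$. Under the hypothesis of (i), for $j>t$ we have
$$|p_t-v_j|\le4\rho(t-1)+4\rho\le4\rho(j-1).$$
Hence $p_{M+1}=p_t$. The same holds for the truncated vector, which proves (i).

The function $p_{M+1}$ is piecewise affine with pieces of the form $v_j+\text{const}$. Its gradient is thus a coordinate vector almost everywhere, which gives (ii). On $\Omega$ we have $|p_{M+1}|<10$, so $Q=p_{M+1}$ there and (iii)(b) holds.

For the induction step, let $\tilde Q$ be the function for $m_1,\dots,m_{D-1}$, with bound $\tilde E$. Put $m=m_D$ and $R=2\tilde E\ge20$. Split $v=(v^1,\dots,v^m)$ into $m$ equal parts, and let $u_j$ be the last entry of $v^j$. Define
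$$\varphi(t)=[t]_{-5R}^{5R}-[t]_{-1}^1,\qquad
\chi_j(u)=\Big[\min\Big\{2-\frac{|u_j|}R,\ \min_{i<j}\Big(\frac{|u_i|}R-2\Big)\Big\}\Big]_0^1,$$
where the inner minimum is omitted for $j=1$, and set
$$Q(v)=\sum_{j=1}^m\varphi(u_j)+\sum_{j=1}^m\chi_j(u)\tilde Q(v^j).$$
If $\chi_j(u)>0$, then $|u_j|<2R$ and $|u_i|>2R$ for all $i<j$. So at most one $\chi_j$ is positive at any point, and $|Q|\le5Rm+\tilde E\le11m\tilde E$.

To prove (i), let the index $t$ belong to the part $v^j$. Then $|u_i|\le2\rho$ for $i\ge j$. Under this condition, $\varphi(u_i)=0$ for $i\ge j$, $\chi_i=0$ for $i>j$, and $\chi_1,\dots,\chi_j$ are determined by $u_1,\dots,u_{j-1}$. Property (i) now follows from the same property of $\tilde Q$.

Almost everywhere, $\nabla Q$ is the sum of the terms $\chi_j\nabla\tilde Q(v^j)$, placed in their respective parts, and a vector with entries
$$b_i=\varphi'(u_i)+\sum_j\tilde Q(v^j)\,\frac{\partial\chi_j}{\partial u_i}$$
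at the positions of the $u_i$. Since $\chi_j\ge0$, its gradient vanishes at any point of differentiability where $\chi_j=0$. So at most one term of this sum is nonzero. That term has absolute value at most $\tilde E/R=1/2$, and it vanishes unless $R\le|u_i|\le3R$. Therefore
$$0\le b_i\le3/2,\qquad b_i\ge1/2\ \text{ when }1<|u_i|<5R .$$
Together with $\sum_j\chi_j\le1$, this proves (ii).

For (iii), let $j$ be the first index with $|u_j^*|\le4R$. It exists because $|u_m^*|\le5$. If $|u_j^*|>5$, then $1<|u_j|<5R$ on $\Omega$, and (a) holds for the position of $u_j$. Otherwise, on $\Omega$ we have $|u_j|<R$ and $|u_i|>3R$ for $i<j$. Then $\chi_j=1$ and all other $\chi_i$ vanish on $\Omega$. Since every $b_i$ is nonnegative, the set $J$ supplied by $\tilde Q$ for the $j$th part of $v^*$ has the required properties. ∎

We now fix the parameters. Let $m=\lfloor M^{1/4}\rfloor$, which is at least $5$ by (7). Write
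$$K=240(11m)^k\theta\qquad\text{with an integer }k\ge0\text{ and }1\le\theta<11m.$$
Take $m_1=\dots=m_k=m$. If $\theta\ge11$, add one more level with $m_{k+1}=\lfloor\theta/11\rfloor$. Then $\prod_lm_l\ge m^k\theta/22=K/(5280\cdot11^k)$. Since $11m\ge M^{1/4}$, we also have $11^k\le K^{10/\ln M}$. Hence
$$24E\le K,\qquad\frac{M\,K^{1-10/\ln M}}{5280}\le T\le nK.\tag{8}$$
From $\ln(11m)>4$, $\ln240>4$, and (7), we get $D\le k+1\le\frac14\ln K\le\frac14M^{1/4}$. It follows that $1+2\sum_lm_l\le\sqrt M$.

Let $\Phi=Q_\rho$ be the smoothed function. Put $a_i=\sqrt M$ for inner indices and $a_i=1$ for outer indices. Averaging (i) and (ii) gives
$$\Phi(v)=\Phi(v_1,\dots,v_t,0,\dots,0)\quad\text{if }|v_i|\le\rho\text{ for all }i\ge t,\tag{9}$$
$$\partial_i\Phi\ge0,\qquad\partial_i\Phi\le\sqrt M,\qquad\sum_ia_i\partial_i\Phi\le2\sqrt M .\tag{10}$$
The conclusions of (iii) hold for $\Phi$ at every $v$ with $|v_i-v_i^*|\le2$ for all outer $i$.

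### 6.2. Construction of hidden coordinates.

The length $T$ may be much larger than $n$, so the variables of $\Phi$ cannot be orthogonal linear coordinates. We use nearly linear functions instead.

**LEMMA 6.2.** *Let $U\subseteq\mathbb R^n$ be a subspace of dimension at least $n/4$. Let $Y$ be a set of at most $nT/2$ points containing the origin, and let $Z$ be a set of at most $T$ unit vectors. There are a unit vector $w\in U$ and a differentiable function $y:\mathbb R^n\to\mathbb R$ such that*

(i) *$|w^Tz|\le\beta$ for all $z\in Z$;*

(ii) *$y=0$ on $U^\perp$, and $|y|\le\rho/(4\sqrt M)$ on $Y$;*

(iii) *$\|\nabla y-w\|\le\beta$ everywhere, and $\nabla y$ is $n^2$-Lipschitz.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $U$. The set $Z\cup(Y-Y)$ has at most $n^2T^2\le n^4K^2$ elements. For each of them, Theorem 2.1(ii) shows that a uniformly random unit vector $w\in U$ violates
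$$|w^Tz|\le\beta\|\Pi z\|\tag{11}$$
with probability at most $2\exp(-n/(2^{13}M))\le2(nK)^{-4}$. The sum of these probabilities is less than one. So some $w$ satisfies (11) for all these $z$, and (i) follows.

Define
$$\phi(x)=\min_{q\in Y}\{w^Tq+\beta\|\Pi(x-q)\|\}.$$
This function is $\beta$-Lipschitz and invariant under translations by $U^\perp$. By (11), $\phi(q)=w^Tq$ for all $q\in Y$. With $r=\rho/\sqrt n$, put
$$y(x)=w^Tx-\phi_r(x)+\phi_r(0).$$
The function $\phi_r$ has the same invariance, so $y=0$ on $U^\perp$. On $Y$ we have $|y|\le2\beta\rho\le\rho/(4\sqrt M)$. Finally, $\|\nabla\phi_r\|\le\beta$, and $\nabla\phi_r$ is Lipschitz with constant $\beta n/\rho\le n^2$. ∎

### 6.3. The resisting oracle.

The second main result applies to methods that may know all the parameters of the class.

**THEOREM 6.3.** *There is an absolute constant $c$ with the following property. Suppose that (7) holds and that $\Lambda\ge\delta(nK)^c$. For every deterministic method, there are a pair $(f_1,f_2)\in\mathcal P(\Delta,L,\Lambda)$ and a subgradient oracle for which the method does not return an approximate Clarke stationary point in fewer than*
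$$10^{-5}\,n\,M\,K^{1-10/\ln M}$$
*calls. The pair satisfies A1 and A2, and $f$ has a Lipschitz gradient.*

*Proof.* We construct functions $F_1,F_2$ and set
$$f_i(x)=12\varepsilon\delta\,F_i\big((x-x_0)/\varepsilon\big).$$
In the rescaled variables, the starting point is $0$, the proximity measure is $1$, and the tolerance is $1/12$.

*The instance.* The functions $v_t=a_ty_t$, $t=1,\dots,T$, will be obtained from Lemma 6.2, with associated unit vectors $w_t$. Write $v(x)=(v_1(x),\dots,v_T(x))$. Let
$$\gamma(s)=\sin^2\Big(\pi\big[|s|/\rho-\tfrac12\big]_0^{1/2}\Big).$$
This function has a Lipschitz derivative, vanishes for $|s|\le\rho/2$, and equals $1$ for $|s|\ge\rho$. Define
$$\psi_1=\sqrt M\sin v_1,\qquad\psi_t=\sqrt M\,\gamma(v_{t-1})\sin v_t\quad(t\ge2),$$
$$F(x)=\Phi(v(x))+\tfrac1{12}\sqrt{1+\|x\|^2},\qquad F_2(x)=\frac\mu2\|x\|^2+\sum_{t=1}^T|\psi_t(x)|,\qquad F_1=F_2+F.$$

The first derivatives of $\Phi$, $\gamma$, and the $v_t$, and the Lipschitz constants of these derivatives, are bounded by fixed powers of $nK$. These bounds do not depend on the choices made in Lemma 6.2. By the chain rule, we can therefore fix in advance $\mu=(nK)^{c_0}$, with $c_0$ absolute, such that
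$$\operatorname{Lip}(\nabla F)+\sum_t\operatorname{Lip}(\nabla\psi_t)\le\mu,\qquad\|\nabla F\|+\sum_t\|\nabla\psi_t\|\le\mu .$$
For $\sigma\in[-1,1]^T$, let $G_\sigma=\frac\mu2\|\cdot\|^2+\sum_t\sigma_t\psi_t$. Both $G_\sigma$ and $G_\sigma+F$ are convex and differentiable. Since $F_2=\max_{\sigma\in\{-1,1\}^T}G_\sigma$, the functions $F_1$ and $F_2$ are finite maxima of differentiable convex functions. They are therefore convex and satisfy A1. Moreover, if $\sigma\in[-1,1]^T$ and $\sigma_t\psi_t(q)=|\psi_t(q)|$ for all $t$, then
$$\nabla G_\sigma(q)\in\partial F_2(q),\qquad\nabla G_\sigma(q)+\nabla F(q)\in\partial F_1(q).\tag{12}$$

By (10), $\|\nabla F\|\le2\sqrt M(1+\beta)+1/12\le3\sqrt M$. So $f$ is Lipschitz with constant $36\delta\sqrt M\le L$. Next, $F(0)-\inf F\le2E$, so (8) gives $f(x_0)-\inf f\le\Delta$. If $F(x)\le F(0)$, then $\|x\|\le24E+1\le K+1$, which proves A2. On $\bar B_{K+2}(0)$, both $F_i$ are Lipschitz with constant $\mu(K+3)$. Hence the pair belongs to $\mathcal P(\Delta,L,\Lambda)$ for a suitable absolute $c$.

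*The answers.* Divide the first $T\lfloor n/8\rfloor$ queries into $T$ stages of equal length. If the method stops before making all these queries, treat its output $x^*$ as every remaining query. During stage $t$, only $v_1,\dots,v_{t-1}$ have been chosen. At a query $q$ of this stage, put
$$\bar v=(v_1(q),\dots,v_{t-1}(q),0,\dots,0).$$
For the second component, return the value and vector
$$\hat F_2=\frac\mu2\|q\|^2+\sum_{i<t}|\psi_i(q)|,\qquad\hat\xi_2=\mu q+\sum_{i<t}\operatorname{sign}(\psi_i(q))\nabla\psi_i(q).$$
For the first component, return
$$\hat F_1=\hat F_2+\Phi(\bar v)+\frac{\sqrt{1+\|q\|^2}}{12},\qquad
\hat\xi_1=\hat\xi_2+\sum_{i<t}\partial_i\Phi(\bar v)\nabla v_i(q)+\frac{q}{12\sqrt{1+\|q\|^2}} .$$
A repeated query receives its earlier answer.

Fix orthogonal subspaces $X'$ and $X''$ of dimension $\lfloor n/2\rfloor$. After stage $t$, take $X'$ if $t$ is inner and $X''$ if $t$ is outer. Let $U$ consist of the vectors of this subspace that are orthogonal to all queries of stage $t$ and to all earlier $w_i$ of the same block. Then $\dim U\ge\lfloor n/2\rfloor-n/8-M\ge n/4$.

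Apply Lemma 6.2 with this $U$, with $Y$ consisting of the origin and all queries so far, and with $Z=\{w_1,\dots,w_{t-1}\}$. This defines $w_t$ and $v_t$. When the construction is complete, every query $q$ of stage $t$ satisfies
$$v_t(q)=0,\qquad|v_i(q)|\le\rho/4\quad\text{for }i>t.\tag{13}$$

*The answers are valid.* Let $q$ be a query of stage $t$. By (9) and (13), we have $\Phi(v(q))=\Phi(\bar v)$ and $\nabla\Phi(v(q))=\nabla\Phi(\bar v)$, and the entries of this gradient beyond index $t$ vanish. Also $\psi_i(q)=0$ for $i\ge t$. Thus the returned values are correct. Taking $\sigma_i=\operatorname{sign}\psi_i(q)$ for $i<t$ and $\sigma_i=0$ otherwise, (12) gives $\hat\xi_2\in\partial F_2(q)$.

The vector $\hat\xi_1$ equals $\hat\xi_2+\nabla F(q)-\lambda\nabla v_t(q)$, where $\lambda=\partial_t\Phi(\bar v)\in[0,\sqrt M]$. If $t>1$ and $|v_{t-1}(q)|<\rho$, then (9), applied with index $t-1$, gives $\lambda=0$. In all other cases $\nabla\psi_t(q)=\sqrt M\,\nabla v_t(q)$. Since $\psi_t(q)=0$, we may change $\sigma_t$ to $-\lambda/\sqrt M$, and (12) then gives $\hat\xi_1\in\partial F_1(q)$.

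The answers thus extend to a subgradient oracle for the fixed pair $(F_1,F_2)$. Being deterministic, the method makes the same queries when run with this oracle.

*An early output is not stationary.* Suppose that the method returns $x^*$ after fewer than $T\lfloor n/8\rfloor$ calls. Then $|v_T(x^*)|\le\rho/4$ by (13). Let $J$ be given by Lemma 6.1(iii) for $v^*=v(x^*)$. For $x\in B_1(x^*)$ and every outer index $i$, we have $|v_i(x)-v_i^*|\le1+\beta\le2$. So the conclusions of (iii) hold for $\Phi$ at $v(x)$.

Put $d=\sum_{i\in J}w_i/a_i$. The vectors $w_i$, $i\in J$, are orthonormal. Hence $\|d\|\le\sqrt2$, and $a_iw_i^Td=1$ for $i\in J$.

If $i\notin J$ and $\partial_i\Phi(v(x))\ne0$, then $|w_i^Td|\le\beta$. In case (a), this is Lemma 6.2(i). In case (b), the index $i$ is outer, so $w_i\perp X'$ and only the outer vector of $J$ contributes to $w_i^Td$.

Using $\|\nabla y_i-w_i\|\le\beta$ and (10), we obtain, for every $x\in B_1(x^*)$,
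$$\nabla F(x)^Td\ \ge\ \frac12-(1+\sqrt2)\beta\cdot2\sqrt M-\frac{\sqrt2}{12}\ \ge\ \frac12-\frac16-\frac18=\frac5{24}.$$
This inequality is preserved by convex combinations and limits. Every element of $\partial_1^GF(x^*)$ therefore has norm at least $5/(24\sqrt2)>1/12$, and $x^*$ is not approximate Clarke stationary.

Finally, (8) and $\lfloor n/8\rfloor\ge n/16$ give $T\lfloor n/8\rfloor\ge10^{-5}nMK^{1-10/\ln M}$. ∎

**COROLLARY 6.4.** *Fix $\kappa\ge1$ and let $S=\min\{L^2/\delta^2,n\}$. Suppose that $S$ is sufficiently large in terms of $\kappa$, that $240\le K\le S^\kappa$, and that $\Lambda\ge\delta(nK)^c$. Let $N^*$ be the least worst-case number of calls with which a deterministic method finds an approximate Clarke stationary point on $\mathcal P(\Delta,L,\Lambda)$. Both for the value oracle and for arbitrary subgradient oracles,*
$$c_\kappa\,Kn\min\Big\{\frac{L^2}{\delta^2},\frac n{\ln n}\Big\}\ \le\ N^*\ \le\ C\,Kn\min\Big\{\frac{L^2}{\delta^2},\,n\ln\frac{2L}\delta\Big\}\ln\frac{2n\Lambda}{\delta},$$
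*where $C$ is absolute and $c_\kappa>0$ depends only on $\kappa$.*

*Proof.* The upper bound is Theorem 5.1 with $N_b=0$. Since $\ln(nK)\le(\kappa+1)\ln n$, for large $S$ the number $M$ is at least a constant, depending on $\kappa$, times $\min\{L^2/\delta^2,n/\ln n\}$. This minimum is at least $S/\ln S$. For large $S$ we therefore have $M\ge\sqrt S\ge\ln^4K$ and $K^{10/\ln M}\le e^{20\kappa}$. Theorem 6.3 now gives the lower bound for subgradient oracles, and hence also for the weaker value oracle. ∎

When $L^2/\delta^2\le n/\ln n$, the two bounds in Corollary 6.4 differ by a single logarithmic factor.

## 7. Conclusions.

We have shown that finite termination at an approximate Clarke stationary point requires neither polytopal subdifferentials nor a compact level set. It is enough that the DC objective is bounded below and that its two components can be evaluated. Under Lipschitz bounds near the level set, the number of evaluations is polynomial. In the range of Corollary 6.4, it is optimal among deterministic methods up to logarithmic factors, even if arbitrary subgradients of the components are supplied.

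The lower bound uses components that are polynomially steeper than the objective, and the optimal complexity for $\Lambda=O(L)$ is not determined here. The analysis also relies on exact arithmetic, since the radii in Algorithm 2 decrease at least geometrically. We make no claim about performance in floating-point arithmetic.
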